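# The Speed–Balance Frontier

Claude

*Autonomous unpublished manuscript*

**Abstract.** How quickly can a transparent market learn without abandoning a good product? We answer this question in the model of Koh and Li (2026), where myopic agents with heterogeneous tastes choose between two actions of unknown binary value. A designer passes each review through a fixed garbling and publishes the result. We determine, with exact constants, the asymptotic frontier between the expected number of mistakes and the probability of abandonment. The frontier is the sum of a *lock-in* term, which depends only on the prior and tastes, and a *false-alarm* term, which is governed by the lower tail of the review distribution. Upper censorship attains it. Koh and Li's conjecture that binary bad news generates the frontier is false as stated, but its undiscounted version holds in the efficient limit. With action-specific thresholds, upper censorship is asymptotically welfare-optimal and needs no path balance condition. Optimal regret ranges from logarithmic to nearly linear. For Gaussian reviews it is nearly linear even when the garbling may depend on the entire public history.

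## 1. INTRODUCTION

A market that learns from its customers faces two risks. If information accumulates slowly, many customers buy a bad product. If it accumulates quickly, one good product may pull so far ahead that another is never tried again, and the customers who would have preferred the second lose out forever.

Koh and Li (2026) formalize this conflict between *speed* and *balance*. Under full transparency and some regularity assumptions, they show that the probability of abandonment vanishes along a sequence of experiments exactly when two conditions hold. The experiments must come to resemble rare bad news, and the prior and tastes must satisfy *path balance*. They leave open how a designer should trade speed against balance, and they conjecture that binary bad news generates the whole frontier between the two.

We solve the designer's problem asymptotically, for an arbitrary review technology. The designer chooses a *rating rule*, which garbles each review as it arrives, and all ratings are public.

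**What is the frontier?** Let $\varepsilon^*(B)$ be the smallest probability of abandoning a good action when at most $B$ mistakes are allowed in expectation. Theorem 1 shows that, for large $B$,

$$
\varepsilon^*(B)\;\approx\;\underbrace{2H(\mathsf M/B)}_{\text{false alarms}}\;+\;\underbrace{e^{-\mathsf I B/\mathsf M}}_{\text{lock-in}}.
$$

The constants $\mathsf M$ and $\mathsf I$ depend only on the prior and tastes. The function $H$ is an explicit average over the worst reviews. The frontier is attained by *upper censorship*, which publishes the worst reviews and pools all others.

**Is binary bad news optimal?** The conjecture fails for every statically balanced prior and every discount factor (Proposition 1). However, when every experiment is feasible, binary bad news attains the best possible exponent $\mathsf I/\mathsf M$ (Corollary 1).

**What should a designer do?** Theorem 2 shows that upper censorship, with a separate threshold for each action, minimizes regret over $T$ periods up to a factor $1+o(1)$. Path balance is no longer needed. The optimal regret has order

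$$
\log T+\inf_{p}\{1/p+TH(p)\}.
$$

| Reviews | Frontier $\varepsilon^*(B)$ | Optimal regret |
|---|---|---|
| Conclusive bad news is possible | $e^{-(1+o(1))\mathsf IB/\mathsf M}$ | $\Theta(\log T)$ |
| Likelihood-ratio quantiles of order $u^a$ | $\Theta(B^{-a}\log B)$ | $\Theta\big((T\log T)^{1/(1+a)}\big)$ |
| Gaussian with variance $\sigma^2$ | $e^{-(1+o(1))\sqrt{2\log B}/\sigma}$ | $Te^{-(1+o(1))\sqrt{2\log T}/\sigma}$ |

**How costly is transparency?** Koh and Li show that coarsening Gaussian reviews and temporarily withholding them can each bring the efficiency probability close to one. In welfare terms the two are far apart. Withholding gives regret $O(\log T)$, whereas every rating rule has regret $T^{1-o(1)}$. Theorem 3 shows that adapting the garbling to the public history gains at most a logarithmic factor. The large gain comes from the ability to store evidence privately.

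### 1.1 Related Literature

**Learning from others' outcomes.** The closest work is Koh and Li (2026). The model, both balance conditions, and the trapping argument in Lemma 1 are theirs. Lemma 5(iv) is a counterpart of their necessity theorem for two distinct and unrestricted experiments. They prove an exponential upper bound on abandonment under binary bad news, and their conclusion suggests upper censorship as a practical policy. We add sharp lower bounds that apply to all garblings, together with matching upper bounds. Banihashem et al. (2023) find a related exponential trade-off in which the parameter is the agents' optimism.

**Tails and the speed of learning.** When agents observe actions and hold private signals, the tails of the signal distribution determine whether and how fast society learns (Smith and Sørensen, 2000; Hann-Caruthers, Martynov and Tamuz, 2018; Rosenberg and Vieille, 2019). We borrow the expected number of mistakes as a criterion from the last of these papers. Arieli, Babichenko and Hann-Caruthers (2024) and Brandl, Huang and Jain (2026) study garbling and disclosure in that setting. There, each agent receives a signal whatever her predecessors chose. Here, information about an action stops when the action is abandoned.

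**Information design.** Kremer, Mansour and Perry (2014) and Che and Hörner (2018) study designers who hold private information. Kolotilin, Mylovanov and Zapechelnyuk (2022) characterize when censorship is optimal in static persuasion.

**Methods.** The lock-in term is a large-deviation rate for an adoption process like that of Arthur (1989). We compute it by standard counting and tilting arguments; see Dupuis and Ellis (1997) and, for urns, Franchini (2017). The false-alarm term parallels the classical ruin probability with zero initial capital (Takács, 1967).

## 2. MODEL

**Actions, tastes, choices.** There are two actions, and $i,j$ always denote distinct ones. The values $\theta_i\in\{0,1\}$ are independent, with priors $\mu_{i0}\in(0,1-\bar\lambda)$, where $\bar\lambda\in(0,1)$. Agent $t=0,1,\dots$ has a taste $\lambda_t\in[0,\bar\lambda]^2$. Tastes are i.i.d. and independent of $\theta$, with a density bounded above and away from zero. Action $i$ pays $\lambda_{it}+\theta_i$. The agent's choice $i_t$ maximizes $\lambda_{it}+\mu_{it}$, where $\mu_{it}$ is the public belief that $\theta_i=1$.

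Let $\Gamma_i(\mu)$ be the probability that $i$ is chosen at beliefs $\mu$. It is a Lipschitz, nondecreasing function of $\mu_i-\mu_j$, and it is positive exactly when $\mu_j-\mu_i<\bar\lambda$. *Static balance* means $|\mu_{10}-\mu_{20}|<\bar\lambda$.

**Reviews and ratings.** Each choice generates a fresh review drawn from $\phi^{\theta_{i_t}}$. The *technology* $\phi=(\phi^0,\phi^1)$ is any pair of distinct distributions on a standard Borel space.

A *rating rule* $\psi=(\psi_1,\psi_2)$ assigns to each action an informative garbling of $\phi$, which turns each review of that action into a *rating*. Agents observe all past actions and ratings. The rule is *common* if $\psi_1=\psi_2$. Common rules give Koh and Li's full-transparency environments. If $\phi$ is perfectly revealing, every experiment is a feasible garbling.

**Balance, speed, regret.** Write $\mathbb P^{11}$ for probability conditional on $\theta=(1,1)$, and let $\pi=\mu_{10}\mu_{20}$. An action is *abandoned* if it is chosen finitely often. Define

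$$
\varepsilon_j=\mathbb P^{11}(j\text{ is abandoned}),\qquad \varepsilon=\varepsilon_1+\varepsilon_2 .
$$

The probability that per-period regret converges to zero is $V=1-\pi\varepsilon$ (Koh and Li, 2026, Lemma 1 and Appendix A).

A *mistake* is the choice of a low-value action when the other has high value. Koh and Li measure speed by

$$
S_\delta=1-(1-\delta)\sum_t\delta^t\,\mathbb P(\text{mistake at }t).
$$

We mainly use the undiscounted counterpart, the expected number of mistakes $M=\lim_{\delta\uparrow1}(1-S_\delta)/(1-\delta)$. Regret over $T$ periods is

$$
R_T=\sum_{t<T}r_t,\qquad r_t=\mathbb E\big[\max_i(\lambda_{it}+\theta_i)-(\lambda_{i_tt}+\theta_{i_t})\big].
$$

**The lower tail.** Let $\Lambda$ be the density, with respect to $\phi^0$, of the absolutely continuous part of $\phi^1$. Let $Q$ be the quantile function of $\Lambda$ under $\phi^0$. Bad news is *unbounded* if $Q(0+)=0$.

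Put $g(z)=z\log(1/z)$ on $[0,1/e]$, with $g(0)=0$, and $g(z)=1/e$ for $z>1/e$. The *false-alarm index* is

$$
H(p)=\frac1p\int_0^p g(Q(u))\,du,\qquad p\in(0,1].
$$

It is nondecreasing, and it tends to zero with $p$ exactly when bad news is unbounded.

**Upper censorship.** Give each review a rank $u\in[0,1]$, breaking ties at random, so that under $\phi^0$ the rank is uniform and $\Lambda=Q(u)$. Reviews that prove the value is high get rank one. *Upper censorship with threshold $p$* publishes the review if $u\le p$, which we call an *alarm*. Otherwise it publishes a fixed message.

When $\phi$ is perfectly revealing, this rule is *binary bad news* $\mathrm{BN}_p$: a low value is revealed with probability $p$, and nothing else is reported.

## 3. THE FRONTIER UNDER TRANSPARENCY

This section concerns common rules.

**Does binary bad news generate the frontier?** Koh and Li conjecture that every point on the Pareto frontier of $(S_\delta,V)$ is achieved by some $\mathrm{BN}_p$.

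**Proposition 1.** *Suppose static balance holds and fix $\delta\in(0,1)$. There are $c>0$ and an experiment $\psi$, with $\psi^1\ll\psi^0$ and bounded high-state log-likelihood ratio, such that for every $p\in(0,1]$,*

$$
S_\delta(\mathrm{BN}_p)\le S_\delta(\psi)-c\quad\text{or}\quad V(\mathrm{BN}_p)\le V(\psi)-c .
$$

A frontier point that weakly dominates $\psi$ therefore cannot even be approached by binary bad news. The counterexample lies at the fast end of the frontier. We now turn to the efficient end, which requires two constants.

**The cost of lock-in.** Let $\ell(z)=e^z/(1+e^z)$, applied componentwise, and let $x_i=\ell^{-1}(\mu_{i0})$. Fix *rates* $\rho\in(0,\infty)^2$. A *control* is a measurable path $\alpha(t)$ of probability vectors over the two actions. It generates a log-odds path and a cost:

$$
\dot y_i=\rho_i\alpha_i,\quad y(0)=x,\qquad J_s(\alpha)=\int_0^s\sum_i\alpha_i\log\frac{\alpha_i}{\Gamma_i(\ell(y))}\,dt .
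$$

Define

$$
\mathsf I(\rho)=\inf\big\{J_s(\alpha):\ s>0,\ |\ell(y_1(s))-\ell(y_2(s))|>\bar\lambda\big\}.
$$

The unique path with zero cost solves $\dot y_i=\rho_i\Gamma_i(\ell(y))$. Call $\rho$ *balanced* if both of its coordinates diverge. Koh and Li's *path balance* says that $(1,1)$ is balanced. It implies static balance.

**The cost of waiting.** Draw $\theta$ from the prior. Let $\xi_i=\infty$ if $\theta_i=1$, and otherwise let $\xi_i$ be an independent unit exponential. The *limit belief process* solves

$$
\dot y_i=\rho_i\Gamma_i(\bar\mu),\quad y(0)=x,\qquad \bar\mu_i=\ell(y_i)\,\mathbf 1\{y_i-x_i<\xi_i\}.
$$

Each belief rises smoothly until an alarm sends it to zero. The probability of a mistake at beliefs $\mu$ is $m(\mu)=\sum_i\Gamma_i(\mu)(1-\mu_i)\mu_j$. Define

$$
\mathsf M(\rho)=\int_0^\infty\mathbb E\,m(\bar\mu(t))\,dt .
$$

Write $\mathsf I=\mathsf I(1,1)$ and $\mathsf M=\mathsf M(1,1)$. The *frontier* is

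$$
\varepsilon^*(B)=\inf\{\varepsilon(\psi):\psi\text{ is common and }M(\psi)\le B\}.
$$

**Theorem 1.** *Suppose path balance holds and bad news is unbounded. Then $\mathsf I,\mathsf M\in(0,\infty)$. For every $\eta\in(0,1)$ and all sufficiently large $B$,*

$$
(2-\eta)H\!\left(\tfrac{(1-\eta)\mathsf M}{B}\right)+e^{-(1+\eta)\mathsf IB/\mathsf M}
\;\le\;\varepsilon^*(B)\;\le\;
(2+\eta)H\!\left(\tfrac{(1+\eta)\mathsf M}{B}\right)+e^{-(1-\eta)\mathsf IB/\mathsf M}.
$$

*Upper censorship achieves the upper bound.*

*Proof sketch.* Any rule with small $\varepsilon$ must consist of small upward steps and rare alarms. If a low-value action triggers alarms at rate $p$, then $M\approx\mathsf M/p$, so the budget $B$ bounds $p$ from below.

Two events then cause abandonment. First, a run of similar tastes can separate the beliefs. This has probability about $e^{-\mathsf I/p}$.

Second, a good action can receive an alarm. An alarm with likelihood ratio $z$ is $z$ times as likely for a good action as for a bad one. It is fatal if it arrives among roughly the first $\log(1/z)/p$ ratings, before the action has built up enough reputation to absorb it. This explains the function $z\log(1/z)$. Since $g$ is nondecreasing, the designer should use the worst reviews as alarms. Since $g$ is concave, she gains nothing by pooling them. The full proof is in Appendix B. ∎

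**Corollary 1.** *Suppose path balance holds and every experiment is feasible. Then $B^{-1}\log\varepsilon^*(B)\to-\mathsf I/\mathsf M$, and binary bad news attains this exponent. Moreover, $p\log\varepsilon(\mathrm{BN}_p)\to-\mathsf I$ as $p\to0$.*

**Example 1.** Monotonicity gives $\frac12g(Q(p/2))\le H(p)\le g(Q(p))$. If $Q(u)\asymp u^a$ near zero with $a>0$, then $H(p)\asymp p^a\log(1/p)$.

If reviews equal $\theta_i$ plus $\mathcal N(0,\sigma^2)$ noise, then $\log Q(u)=\Phi^{-1}(u)/\sigma-1/(2\sigma^2)$. Hence $\log H(p)\sim-\sqrt{2\log(1/p)}/\sigma$. Reducing abandonment to $\varepsilon$ then costs

$$
\exp\big((1+o(1))\tfrac{\sigma^2}{2}\log^2(1/\varepsilon)\big)
$$

mistakes under the best garbling. With conclusive bad news it costs only $(1+o(1))(\mathsf M/\mathsf I)\log(1/\varepsilon)$. These estimates, with Theorems 1 and 2, give the table in the introduction. ◇

## 4. THE VALUE OF DESIGN

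**Which rating rule maximizes welfare?** Now allow the two actions to have different garblings. Let $R_T^*$ be the infimum of $R_T$ over all rating rules. Let $R_T^{\rm UC}$ be the infimum over upper censorship with action-specific thresholds.

**Theorem 2.** *Suppose static balance holds and bad news is unbounded.*

*(i) **Attainability.** A balanced $\rho$ exists. Upper censorship with thresholds $(\kappa\rho_1,\kappa\rho_2)$ has $\varepsilon\to0$ as $\kappa\to0$.*

*(ii) **Optimality.** $R_T^{\rm UC}/R_T^*\to1$ as $T\to\infty$.*

*(iii) **Value.** As $T\to\infty$,*

$$
R_T^*=\Theta\Big(\log T+\inf_{p\in(0,1]}\{1/p+TH(p)\}\Big).
$$

*If instead $|\mu_{10}-\mu_{20}|>\bar\lambda$, or bad news is bounded, then $R_T^*=\Theta(T)$.*

For generic priors, Koh and Li show that static balance is necessary for approximate efficiency even under unrestricted information design. By part (i), two fixed thresholds suffice whenever static balance holds and bad news is unbounded. A lower threshold makes the absence of an alarm less informative, so the designer can slow the action that would otherwise run ahead.

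**Does adapting the garbling help?** An *editing policy* garbles the current review by a kernel that may depend on the date, the current action, and all past actions and ratings. It cannot use earlier unpublished reviews. Let $\bar Q(p)=p^{-1}\int_0^pQ(u)\,du$.

**Theorem 3.** *There is $c>0$, depending only on the prior and tastes, such that for every technology, every editing policy and every $T\ge1$,*

$$
R_T\ge c\inf_{p\in(0,1]}\{1/p+T\bar Q(p)\}.
$$

*Under static balance and unbounded bad news, the best editing policy therefore has regret $\Omega(R_T^*/\log T)$.*

In contrast, Koh and Li's accumulation policy stays silent for a fixed number of periods and then discloses everything. Under static balance, a silence of length proportional to $\log T$ gives regret $O(\log T)$ for every technology (Appendix C.3).

## 5. CONCLUSION

The price of balance under transparency is set by lock-in and false alarms. Upper censorship asymptotically minimizes both at a given speed. We close with two remarks.

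**1. Which feature of reviews matters?** The order of optimal regret depends only on $Q$ near zero, however informative a typical review may be. Any fixed positive chance of verifying that a bad product is bad makes optimal regret logarithmic. A platform whose worst reviews are weak evidence gains far more from delaying publication than from refining its ratings.

**2. What remains open?** Our results concern two actions with binary values, and they describe the frontier as the budget grows. Proposition 1 shows that other experiments matter at high speeds. We do not characterize that part of the frontier.

---

# APPENDIX

## A. PRELIMINARIES

**Notation.** Let $X_{it}=\ell^{-1}(\mu_{it})$ and $b=\ell^{-1}(1-\bar\lambda)$, so that $x_i<b$. The *gap* is $|\mu_{1t}-\mu_{2t}|$.

Let $Z_i\in[-\infty,\infty]$ be the log-likelihood ratio of one rating of $i$. Write $P_1,E_1$ and $P_0,E_0$ for probability and expectation when the rated action has high and low value. On $\mathbb R$ we have $P_0(Z\in dz)=e^{-z}P_1(Z\in dz)$.

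We draw the ratings in advance as two streams. Given $\theta$, the streams and the tastes are independent, and their unused parts are fresh at any stopping time. Let $S_i(k)$ be the sum of the first $k$ log-likelihood ratios in stream $i$. If $i$ was chosen $N_i(t)$ times before $t$, then $X_{it}=x_i+S_i(N_i(t))$. Define

$$
h_i=1-E_1e^{-Z_i/2},\qquad p_i=P_0(Z_i<-1),\qquad v_i=E_1[Z_i^2\wedge1].
$$

We drop the subscript when discussing a single stream. Both $e^{-S(k)}$ and $e^{-S(k)/2}$ are $P_1$-supermartingales, so Ville's inequality gives

$$
P_1\big(\inf_kS(k)\le-a\big)\le e^{-a},\qquad P_1\big(\inf_{k\ge n}S(k)\le a\big)\le e^{a/2}(1-h)^n. \tag{1}
$$

Under an editing policy, the public posterior is still a product measure, and only the chosen action's belief moves. Also, $e^{-X_{it}}$ is a supermartingale in every state with $\theta_i=1$.

Along sequences of rules we suppress the index. The letters $c,C$ denote positive constants that do not depend on it.

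**Lemma 1 (Trapping).** *Under any rating rule or editing policy, and for any $\eta>0$,*

$$
\mathbb P^{11}(\text{the gap is at least }\bar\lambda+\eta\text{ at some date})\le\varepsilon/\eta.
$$

*Proof.* At the first such date, suppose $\mu_i\ge a+\eta$, where $a=\mu_j+\bar\lambda$. By Ville's inequality, the belief about $i$ later falls to $a$ or below with probability at most

$$
\frac{a(1-\mu_i)}{(1-a)\mu_i}\le \frac a{\mu_i}\le1-\eta.
$$

If it does not, $j$ is never chosen again. ∎

**Lemma 2 (Moments).** *Uniformly over experiments, $p+v=O(h)$ and $h=p/2+O(v+\sqrt{pv})$. For fixed $K\ge1$, the truncation $\tilde Z=Z\mathbf 1\{|Z|\le K\}$ satisfies*

$$
P_1(\tilde Z\ne Z)\le v,\qquad E_1\tilde Z=p+O(v),\qquad E_1\tilde Z^2\le K^2v .
$$

*For every $\eta>0$ there is $s>0$, the same for all experiments, such that*

$$
P_1\big(\max_{k\le s/h}|S(k)|>\eta\big)\le\eta. \tag{2}
$$

*Proof.* We have $2h=\int(\sqrt{d\psi^1}-\sqrt{d\psi^0})^2$. This is at least $E_1(1-e^{-Z/2})^2$ and at least $(1-e^{-1/2})^2p$. Hence $p+v=O(h)$.

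Next, $1-p=E_1[e^{-Z};Z\ge-1]$ and $P_1(|Z|>1)\le v$. Taylor expansion on $[-1,1]$ gives $p=E_1[Z;|Z|\le1]+O(v)$, and the claims about $\tilde Z$ follow. The same expansion gives

$$
h=\tfrac12E_1[Z;|Z|\le1]+O(v)-E_1[e^{-Z/2};Z<-1].
$$

The last expectation is at most $\sqrt{pv}$ by Cauchy–Schwarz. Finally, (2) follows from a union bound and Kolmogorov's inequality for the truncated sums. ∎

**Lemma 3 (Garbling).** *Consider any garbling of $\phi$, any event $F$ determined by the rating, and any nondecreasing concave $f\ge0$. Then*

$$
E_0[f(e^Z);F]\ge\int_0^{P_0(F)}f(Q(u))\,du .
$$

*Proof.* For every such event, $P_1(F)\ge E_0[\Lambda;F]$. Hence $e^Z\ge E_0[\Lambda\mid\text{rating}]$, $P_0$-almost surely. Jensen's inequality gives $E_0[f(e^Z);F]\ge E_0[f(\Lambda);F]$. Among events of a given probability, the last expectation is smallest on the lowest quantiles of $\Lambda$. ∎

Let $r(\mu)$ be the expected regret of an agent with beliefs $\mu$, so that $r_t=\mathbb E\,r(\mu_t)$. The function $r$ is continuous. It vanishes only at the corners of $[0,1]^2$, because any two states call for different actions on a set of tastes with positive probability. Put

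$$
d_j=\mathbb E(\lambda_j-\lambda_i)^+>0,\qquad w_i(\mu)=\sqrt{\mu_i(1-\mu_i)},\qquad G=\Gamma_1w_1+\Gamma_2w_2 .
$$

**Lemma 4 (Losses).**

*(i) Under any rating rule or editing policy, $r_t$ is nonincreasing and $r_t\ge\pi\sum_jd_j\varepsilon_j$.*

*(ii) Under any rating rule, $\sum_{t\ge n}\mathbb E\,G(\mu_t)\le\sum_i\mathbb E\,w_i(\mu_n)/h_i$.*

*(iii) We have $m\le CG$ and $r\le2(w_1^2+w_2^2)$. For $\zeta\in(0,\bar\lambda/2)$,*

$$
r(\mu)\le C_\zeta G(\mu)+\mu_1\mu_2\sum_jd_j\mathbf 1\{\mu_i-\mu_j>\bar\lambda-\zeta\}.
$$

*Proof.* (i) Let $W(z)=\mathbb E\max_i(\lambda_i+z_i)$. Then $r_t=\mathbb EW(\theta)-\mathbb EW(\mu_t)$. This is nonincreasing because $W$ is convex and beliefs form a martingale. If $\theta=(1,1)$ and $j$ is abandoned, average realized regret converges to $d_j$. Fatou's lemma gives $\lim_t r_t=\lim_T R_T/T\ge\pi\sum_jd_j\varepsilon_j$.

(ii) By Bayes' rule,

$$
\mathbb E[w_i(\mu_{t+1})\mid\mu_t]=w_i(\mu_t)\big(1-h_i\Gamma_i(\mu_t)\big).
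$$

Take expectations and sum over $t\ge n$.

(iii) Consider the term $\Gamma_i(1-\mu_i)\mu_j$ of $m$. If $\mu_i\ge\mu_j$, it is at most $\Gamma_iw_i^2$. Otherwise $\Gamma_j$ is bounded below, and the term is zero unless $\mu_j-\mu_i<\bar\lambda$. In that case $\mu_i$ or $1-\mu_j$ is at least $(1-\bar\lambda)/2$. The term is then at most $C\Gamma_iw_i^2$ or $C\Gamma_jw_j^2$, respectively.

Since $W$ is 1-Lipschitz in the maximum norm, $r(\mu)\le\sum_i\mathbb E_\mu|\theta_i-\mu_i|=2\sum_iw_i^2$. If the gap is at most $\bar\lambda-\zeta$, both choice probabilities are bounded below, so $r\le C_\zeta G$.

If $\mu_i-\mu_j>\bar\lambda-\zeta$, the agent does at least as well as by choosing $i$ for every taste. Thus $r\le\mu_1\mu_2d_j+2(1-\mu_i)$. Here $\mu_i$ and $\Gamma_i$ are bounded below, so $1-\mu_i\le C\Gamma_iw_i$. ∎

## B. PROOF OF THEOREM 1

**Outline.** Section B.1 describes all rules with small $\varepsilon$. Sections B.2 and B.3 study the constants $\mathsf I$ and $\mathsf M$. Section B.4 bounds $\varepsilon$ below for every rule, and Section B.5 bounds it above for upper censorship. Until Section B.6 we assume only static balance and allow $\psi_1\ne\psi_2$.

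Call a sequence of rules *regular*, with scale $\kappa\to0$ and rates $\rho\in(0,\infty)^2$, if

$$
p_i/\kappa\to\rho_i\quad\text{and}\quad v_i/\kappa\to0\qquad(i=1,2).
$$

By Lemma 2, a regular sequence has $h_i/\kappa\to\rho_i/2$.

### B.1 Rules that approach efficiency

**Lemma 5.** *Suppose $\varepsilon\to0$ along a sequence of rating rules. Put $h=\max_ih_i$.*

*(i) $h\to0$, and $h_1/h_2$ is bounded away from $0$ and $\infty$.*

*(ii) There is $K_0\ge1$ such that $P_1(Z_i>K_0)\le C\varepsilon h$ for both $i$.*

*(iii) For all $A,\eta>0$ there is $K$ with the following property. Eventually, from any beliefs with $X_i\ge-A$ and $X_j\le-K$, action $j$ is abandoned with $\mathbb P^{11}$-probability at least $1-\eta$.*

*(iv) Every subsequence has a regular subsequence.*

*Proof.* Choose $\beta,\gamma>0$ so that, for both labelings, $x_j+\beta<b$ and $i$ is chosen with probability at least $\gamma$ at log-odds $(X_i,X_j)=(x_i-\beta,x_j+\beta)$. Say that an agent *leans to $i$* if she would choose $i$ there. She then chooses $i$ whenever $X_i\ge x_i-\beta$ and $X_j\le x_j+\beta$.

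Choose $K_0>\max\{1,2\beta\}$ and $c_0>0$ so that, for both labelings,

$$
\ell(x_i-\beta+K_0)-\ell(x_j+\beta)\ge\bar\lambda+c_0.
$$

Call a gap of at least $\bar\lambda+c_0$ a *separation*. By Lemma 1, separation has $\mathbb P^{11}$-probability at most $\varepsilon/c_0$.

(i) Since $h_i\le E_1(1-e^{-Z_i})^+$, we have $P_1(Z_i\ge h_i/2)\ge h_i/2$. An initial run of $\lceil2K_0/h_i\rceil$ choices of $i$ with such ratings causes separation. Thus $\varepsilon>0$ for every rule, and $\varepsilon\to0$ forces $h\to0$.

Suppose $h_j/h_i\to0$ along a subsequence. Let $k=\lceil s/h_i\rceil$ and $n=\lceil2k/\gamma\rceil$. For large fixed $s$, (1) shows that with probability at least $(1-e^{-\beta})/2$, the walk $S_i$ always exceeds $-\beta$ and exceeds $K_0$ from step $k$ on. By (2) and the law of large numbers, with probability tending to one, $|S_j|\le\beta$ for $n$ steps and at least $k$ of the first $n$ agents lean to $i$. Together these events cause separation, a contradiction.

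(ii) By (2), for small fixed $s$, both walks stay in $[-\beta,\beta]$ for $s/h$ steps with probability at least $1/2$. For each $t\le s/h$, consider the event that both log-odds stay within $\beta$ of their initial values through date $t$, that $i_t=i$, and that the new rating has $Z_i>K_0$. These events are disjoint, and each causes separation. Each has probability at least $\frac\gamma2P_1(Z_i>K_0)$. Summing over $t$ proves (ii).

(iii) Put $\zeta=\frac12\min\{\bar\lambda,1-\bar\lambda\}$. While $\mu_j\le\zeta$, every agent with $\lambda_i-\lambda_j>\zeta$ chooses $i$. Let $\gamma'>0$ be the probability of such a taste.

Take $k=\lceil s/h\rceil$ and $n=\lceil2k/\gamma'\rceil$. By (1) and part (i), we can fix $s$ so that, with probability at least $1-\eta/3$, the belief $\mu_i$ exceeds $\bar\lambda+\zeta$ forever after $k$ more ratings of $i$. With probability tending to one, at least $k$ of the next $n$ agents have the taste above.

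By (ii), with probability tending to one, none of the next $n$ ratings of $j$ has $Z_j>K_0$. Their partial sums are then bounded above by the sums truncated at $K_0$. These have bounded means and variances by Lemma 2. So they stay below a constant $K'$ with probability at least $1-\eta/3$.

Choose $K$ with $\ell(K'-K)\le\zeta$. On all these events, $i$ is chosen at least $k$ times within $n$ dates, and $j$ is never chosen afterwards.

(iv) We show that each walk is asymptotically confined to a bounded interval.

*Lower tail.* Apply (iii) with $A=1+\max_i|x_i|$ and $\eta=1/2$. Let $F$ be the event that $x_j+S_j(k)\le-K$ for some $k$. Independently of $F$, the walk $S_i$ stays above $-1$ with probability at least $1-1/e$. When both events occur, either $j$ is abandoned or beliefs enter the region in (iii). The latter has probability at most $2\varepsilon$. Hence $(1-1/e)P_1(F)\le3\varepsilon\to0$.

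*Upper tail.* Let $k=\lfloor s/h\rfloor$ and $n=\lceil2k/\gamma\rceil$. Fix $s>0$ so small that $|S_j|\le\beta$ for $n$ steps with probability at least $1/2$. Increasing events of independent variables are positively correlated (Harris's inequality). Therefore

$$
P_1\big(S_i(k)\ge K_0,\ \min_{k'\le k}S_i(k')\ge-\beta\big)\ge(1-e^{-\beta})\,P_1(S_i(k)\ge K_0).
$$

If both stream events occur and at least $k$ of the first $n$ agents lean to $i$, then the $k$th rating of $i$ causes separation. The three events are independent, so $P_1(S_i(k)\ge K_0)\to0$.

*Conclusion.* For each $i$, every limit law of $S_i(k)$ is supported on a bounded interval. The summands are i.i.d. and tend to zero in probability, and by (ii) infinite summands can be ignored. We use two classical facts about such sums (Gnedenko and Kolmogorov, 1954):

- Every limit law is infinitely divisible, so a limit with bounded support is a point mass.
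- Convergence to a point mass implies $kP_1(|Z|>1)\to0$ and $k\operatorname{Var}(Z\mathbf 1\{|Z|\le1\})\to0$.

The truncated mean is $O(h)$, so these facts give $v_i=o(h)$. Lemma 2 and part (i) then give $p_i\sim2h_i$. Take $\kappa=h$ and a subsequence on which both ratios $h_i/h$ converge. ∎

### B.2 The control problem

Fix $\rho$. Let $J_s^\zeta$ be $J_s$ with each $\Gamma_i$ replaced by $\Gamma_i+\zeta$. Define

$$
I_s=\inf\{J_s(\alpha):\min_iy_i(s)\le b\},\qquad I_s^\zeta=\inf\{J^\zeta_s(\alpha):\min_iy_i(s)\le b+\zeta\}.
$$

**Lemma 6.**

*(i) The infimum $I_s$ is attained, and $I_s^\zeta\uparrow I_s$ as $\zeta\downarrow0$.*

*(ii) $I_s\le\mathsf I(\rho)<\infty$, and $I_s\to\mathsf I(\rho)$ as $s\to\infty$.*

*(iii) $\mathsf I(\rho)>0$ if and only if $\rho$ is balanced.*

*(iv) A balanced $\rho$ exists, and its positive multiples are balanced.*

*Proof.* (i) The controls form a weakly compact subset of $L^2$. Weak convergence of controls implies uniform convergence of paths. The functional $J_s^\zeta$ is a convex entropy term plus a weakly continuous term, so it is lower semicontinuous. It increases to $J_s$ as $\zeta\downarrow0$. A weak limit of minimizers for $I_s^\zeta$ is therefore feasible for $I_s$ and costs at most $\lim_\zeta I_s^\zeta\le I_s$.

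(ii) The control $\alpha_1\equiv1$ opens a gap above $\bar\lambda$ at finite cost. Any control that opens such a gap can be continued at no cost, with the lagging coordinate always below $b$. Hence $I_s\le\mathsf I(\rho)<\infty$.

Conversely, take a minimizer for $I_s$, say with $y_2(s)\le b$. If its gap reaches $\bar\lambda$, a free continuation makes the gap strictly larger, and $\mathsf I(\rho)\le I_s$.

Otherwise $\Gamma_1$ is bounded below along the path. Since $y_2(s)\le b$, we have $y_1(s)\ge\rho_1s-C$. Continue with $\alpha_1=1$ forever. Along this continuation $\Gamma_2\le Ce^{-y_1}$, so the added cost is $O(e^{-\rho_1s})$. If $y_2(s)<b$, the gap eventually exceeds $\bar\lambda$.

If $y_2(s)=b$, let $s'$ be the first time that $y_2=b$, and switch to $\alpha_1=1$ already at $s'-\eta$. This adds $O(\eta)$ to the cost before $s'$. It does not raise the cost afterwards, because it raises $y_1$ and lowers $y_2$. It also leaves $y_2$ strictly below $b$. Letting $\eta\downarrow0$, we obtain $\mathsf I(\rho)\le I_s+o(1)$ as $s\to\infty$ in every case.

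(iii) If both coordinates of the zero-cost path exceed $b$ at some time, the gap stays bounded away from $\bar\lambda$ afterwards, and both diverge. So $\rho$ is balanced exactly when this happens at some time $s$. By (i), that is equivalent to $I_s>0$ for some $s$. Now apply (ii).

(iv) Consider the zero-cost path for $\rho=(a,1-a)$, with $a\in[0,1]$. The sum $y_1+y_2$ increases strictly to infinity; at $a\in\{0,1\}$ this uses static balance. So the point at which the sum equals $2b+2$ depends continuously on $a$. At that point, $y_1<y_2$ if $a=0$ and $y_1>y_2$ if $a=1$. Some interior $a$ therefore gives $y_1=y_2=b+1$, and this $\rho$ is balanced. Multiplying $\rho$ by a constant only rescales time. ∎

### B.3 Speed

**Lemma 7.** *Consider a regular sequence.*

*(i) For continuous $f$, we have $\mathbb Ef(\mu_{\lfloor t/\kappa\rfloor})\to\mathbb Ef(\bar\mu(t))$ for all but countably many $t$. Hence*

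$$
\kappa\sum_{t<s/\kappa}\mathbb Ef(\mu_t)\to\int_0^s\mathbb Ef(\bar\mu(t))\,dt.
$$

*(ii) If $\rho$ is balanced, then $\kappa M\to\mathsf M(\rho)\in(0,\infty)$, and*

$$
\lim_{s\to\infty}\ \limsup\ \kappa\sum_{t\ge s/\kappa}\mathbb E\,G(\mu_t)=0.
$$

*Proof.* (i) By Lemma 2 and Kolmogorov's inequality, under $P_1$,

$$
S_i(\lfloor t/\kappa\rfloor)\to\rho_it\quad\text{in probability, uniformly on compact intervals.} \tag{3}
$$

Under $P_0$, the index of the first rating with $Z_i<-1$ is geometric. Multiplied by $p_i$, it converges in law to a unit exponential. The earlier ratings have density $e^{-z}\mathbf 1\{z\ge-1\}/(1-p_i)$ relative to $P_1$. Their truncated mean is $(p_i+O(v_i))/(1-p_i)$, and the mean of $Z^2\wedge1$ is $O(v_i)$. So (3) holds for them too.

The first value below $-1$ tends to $-\infty$ in probability, because

$$
P_0(-K\le Z_i<-1)\le e^Kv_i=o(p_i)\qquad\text{for each fixed }K. \tag{4}
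$$

By Ville's inequality for $e^{S}$ under $P_0$, the supremum of all later beliefs about $i$ tends to zero in probability.

Finally, the martingale $\kappa\big(N_i(t)-\sum_{t'<t}\Gamma_i(\mu_{t'})\big)$ tends to zero in probability, uniformly over $t\le s/\kappa$. Realize all these limits almost surely by Skorokhod's representation. Apply Gronwall's inequality successively on the at most three intervals separated by the alarms of $\bar\mu$.

The alarm dates converge. Indeed, given $\xi_j$, the path without an alarm on $i$ pauses at only countably many levels of $y_i$, and $x_i+\xi_i$ almost surely avoids them. Beliefs therefore converge at every time other than an alarm date. The laws of these dates have countably many atoms, and bounded convergence proves (i).

(ii) We claim that $w_i(\bar\mu(t))\to0$ almost surely for both $i$. Until the first alarm, $y$ follows the balanced path, on which both coordinates diverge. After an alarm on one action, the other is chosen at a rate bounded below. Its belief then tends to one or drops to zero. This proves the claim.

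By Lemma 4(ii) and part (i), for all but countably many $s$,

$$
\limsup\ \kappa\sum_{t\ge s/\kappa}\mathbb E\,G(\mu_t)\le\sum_i\frac{2}{\rho_i}\,\mathbb E\,w_i(\bar\mu(s)),
$$

which tends to zero as $s\to\infty$. Since $M=\sum_t\mathbb E\,m(\mu_t)$ and $m\le CG$, it follows that $\kappa M\to\mathsf M(\rho)<\infty$. The limit is positive because $m>0$ at interior beliefs. ∎

### B.4 Lower bounds on abandonment

**Lemma 8.** *Consider a regular sequence with $\varepsilon\to0$, and fix $\eta\in(0,1)$. Eventually:*

*(i) $\varepsilon_j\ge(1-\eta)H((1-\eta)p_j)-\eta\varepsilon$ for both $j$;*

*(ii) $\varepsilon\ge e^{-(\mathsf I(\rho)+\eta)/\kappa}$.*

*Proof of (i).* Fix a small $\zeta>0$. Choose $A>0$ with $e^{-A-x_i}\le\zeta$. Take $K$ from Lemma 5(iii) for $(A,\zeta)$, enlarged so that $e^{-K-x_j}\le\zeta$. Choose $z_0>1$ with $K+x_j\le\zeta z_0/3$.

Let $F_k$ be the event that $j$ is chosen a $(k+1)$th time, and that $X_i>-A$ and $X_j>-K$ at all dates up to that choice. By (1),

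$$
\mathbb P^{11}(F_k)\ge1-\varepsilon-2\zeta.
$$

Suppose $z_0\le z\le\varepsilon^{-1/2}$ and $0\le k\le(1-\zeta)z/p_j$. By Lemma 5(ii), the probability that one of the first $k$ ratings of $j$ has $Z_j>K_0$ is $O(\sqrt\varepsilon)$. Otherwise, $S_j(k)$ is at most the sum truncated at $K_0$. That sum has mean at most $(1-\zeta+o(1))z$ and variance $o(1)z$. Chebyshev's inequality now gives, eventually and uniformly over these $z$ and $k$,

$$
\mathbb P^{11}\big(F_k,\ x_j+S_j(k)-z\le-K\big)\ge1-3\zeta .
$$

The $(k+1)$th rating of $j$ is independent of this event. If its log-likelihood ratio is $-z$, it takes $X_j$ to $-K$ or below for the first time. These first passages are disjoint across $k$. By Lemma 5(iii), each leads to abandonment with probability at least $1-\zeta$. Summing over $k$ and integrating over $z$ gives

$$
\varepsilon_j\ge(1-\zeta)^2(1-3\zeta)\,\frac1{p_j}\,E_1\big[|Z_j|;\ -\varepsilon^{-1/2}\le Z_j\le-z_0\big].
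$$

The expectation equals $E_0[g(e^{Z_j});-\varepsilon^{-1/2}\le Z_j\le-z_0]$. Removing the lower limit adds at most

$$
p_j\,g\big(\exp(-\varepsilon^{-1/2})\big)=o(p_j\varepsilon).
$$

By (4), $P_0(Z_j\le-z_0)\ge(1-\zeta)p_j$ eventually. Lemma 3 therefore yields

$$
\varepsilon_j\ge(1-6\zeta)H((1-\zeta)p_j)-o(\varepsilon).
$$

Take $\zeta=\eta/6$ and use the monotonicity of $H$.

*Proof of (ii).* Take a control that opens a gap above $\bar\lambda$ at cost below $\mathsf I(\rho)+\eta/4$. Let $s_0$ be the first time its gap equals $\bar\lambda$, say in favor of action 1. Set $\alpha_1=1$ from $s_0-\zeta$ on, and stop at $s=s_0+\zeta$.

For small $\zeta$, the new control ends with a gap above $\bar\lambda$ and has cost $J<\mathsf I(\rho)+\eta/2$. Moreover, whenever it uses an action, that action's choice probability is bounded below.

Let $\alpha^t$ be the average of $\alpha$ over $[t\kappa,(t+1)\kappa]$. Under a new measure $\tilde{\mathbb P}$, draw the actions at dates $t<\lfloor s/\kappa\rfloor$ independently from the $\alpha^t$. Keep the high-state rating streams. By (3), the log-odds track $y$ uniformly, in $\tilde{\mathbb P}$-probability.

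The log-likelihood ratio of $\mathbb P^{11}$ to $\tilde{\mathbb P}$ on the public history is

$$
\sum_t\log\frac{\Gamma_{i_t}(\mu_t)}{\alpha^t_{i_t}} .
$$

Replacing $\mu_t$ by $\ell(y(t\kappa))$ changes this by $o(1/\kappa)$ in probability. The resulting terms are independent and have bounded variance. By convexity of relative entropy, their sum has mean at least $-(J+o(1))/\kappa$.

Thus, for some fixed $c>0$ and with $\tilde{\mathbb P}$-probability tending to one, the final gap exceeds $\bar\lambda+c$ and the likelihood ratio is at least $e^{-(J+\eta/4)/\kappa}$. Lemma 1 gives $\varepsilon\ge\frac c2e^{-(J+\eta/4)/\kappa}$ eventually, which proves (ii). ∎

### B.5 Upper censorship

**Lemma 9.** *Suppose bad news is unbounded. Consider upper censorship with thresholds $p_i$, where $p_i/\kappa\to\rho_i\in(0,\infty)$ and $\kappa\to0$. This sequence is regular. For every $\eta>0$ there are $s<\infty$ and $b'>b$ such that, eventually and for both $j$,*

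$$
\mathbb P^{11}\big(X_{jt}\le b'\text{ for some }t\ge s/\kappa\big)\le H(p_j)+\eta\sum_iH(p_i)+e^{-(\mathsf I(\rho)-\eta)/\kappa}.
$$

*Proof.* With threshold $p$, a high-value action triggers an alarm with probability $q=\int_0^pQ=o(p)$. For small $p$, an alarm has $Z\le\log Q(p)<-1$. The other message has

$$
Z=a:=\log\frac{1-q}{1-p}\sim p.
$$

So the threshold equals $P_0(Z<-1)$, and $v\le q+a^2=o(p)$. This proves regularity. We also have

$$
E_1[|Z|;\text{alarm}]=pH(p),\qquad q\le o(1)\,pH(p), \tag{5}
$$

where the inequality holds because $Q(p)\to0$.

By Lemma 6, choose $s$ and $\zeta$ with $I_s^\zeta>\mathsf I(\rho)-\eta/2$. Put $b'=b+\zeta/2$ and $n=\lceil s/\kappa\rceil$. The event in the lemma requires one of the following three events.

*Case A: an alarm occurs before date $n$.* This has probability at most $n(q_1+q_2)$. By (5), that is at most $o(1)\sum_iH(p_i)$.

*Case B: after date $n$, $X_j$ falls strictly below $X_{jn}$.* The variables $Y=a_j-Z_j$ along the unused stream are i.i.d. and nonnegative. The event requires one of their running averages to exceed $a_j$. Running averages form a reverse martingale, so Doob's inequality and (5) bound the probability by

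$$
\frac{E_1Y}{a_j}=q_j+\frac{p_j}{a_j}H(p_j)\le(1+o(1))H(p_j).
$$

*Case C: no alarm occurs before $n$, and $X_{jn}\le b'$.* Split the first $n$ dates into $L$ blocks of nearly equal length. Fix the number of choices of action 1 in each block. There are at most $(n+1)^L$ such specifications.

The block frequencies define a piecewise constant control $\alpha$ on $[0,s]$, with path $y$. The alarm-free log-odds are within $O(s/L)+o(1)$ of $y$ throughout, and within $o(1)$ at the end. Hence Case C requires $y_j(s)\le b+\zeta$.

Let $\gamma_{il}$ be the minimum of $\Gamma_i(\ell(y))$ over the $l$th interval. For large fixed $L$, the probability of choosing $i$ at any date of block $l$ is eventually at most $\gamma_{il}+\zeta$. A block of length $n_l$ with frequencies $\alpha_{il}$ has at most $\exp(-n_l\sum_i\alpha_{il}\log\alpha_{il})$ orderings. So each specification has probability at most

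$$
\exp\Big(-\sum_ln_l\sum_i\alpha_{il}\log\frac{\alpha_{il}}{\gamma_{il}+\zeta}\Big)\le e^{-(J_s^\zeta(\alpha)-o(1))/\kappa}.
$$

The error is uniform over specifications, and their number is polynomial in $1/\kappa$. Case C therefore has probability at most $e^{-(\mathsf I(\rho)-\eta)/\kappa}$ eventually. Adding the three bounds proves the lemma. ∎

### B.6 Completing the proof

*Proof of Theorem 1.* Lemmas 6, 7 and 9 give $\mathsf I,\mathsf M\in(0,\infty)$.

*Upper bound.* Use the common threshold $p=\kappa=(1+\zeta)\mathsf M/B$. By Lemma 7, $M\le B$ for large $B$. If both log-odds eventually stay above some $b'>b$, both actions are almost surely chosen infinitely often. Lemma 9 therefore gives

$$
\varepsilon\le(2+4\zeta)H(p)+2e^{-(\mathsf I-\zeta)/p}.
$$

For $\zeta$ small relative to $\eta$, this implies the stated bound.

*Lower bound.* Suppose it fails along a sequence $B\to\infty$. Choose common rules with $M\le B$ and with $\varepsilon$ below the claimed bound. Then $\varepsilon\to0$. By Lemma 5, pass to a regular subsequence. Since the rules are common, we may take $\kappa=p_1=p_2$ and $\rho=(1,1)$.

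Lemma 7 gives $\kappa\ge(1-o(1))\mathsf M/B$. Applying Lemma 8 with a small enough tolerance, we eventually have both

$$
\varepsilon\ge(2-\eta/2)H\big((1-\eta)\mathsf M/B\big)\quad\text{and}\quad\varepsilon\ge e^{-(1+\eta/2)\mathsf IB/\mathsf M}.
$$

Average these with weights $1-\eta/4$ and $\eta/4$. For large $B$ the result is at least the claimed bound, a contradiction. ∎

*Proof of Corollary 1.* Take $\phi$ perfectly revealing. Then $H\equiv0$ and upper censorship is binary bad news. The first claim follows from Theorem 1, and the second from Lemmas 8(ii) and 9. ∎

## C. PROOFS OF REMAINING RESULTS

### C.1 Proof of Proposition 1

Let $\bar S$ be the value of $S_\delta$ under perfect revelation. Consider a state with $\theta_i=1$ and $\theta_j=0$. Under perfect revelation, mistakes stop once $i$ is first chosen. From date 1 until then, $(\mu_i,\mu_j)=(\mu_{i0},0)$. Under any experiment, $\mu_i=\mu_{i0}$ and $\mu_j\ge0$ until $i$ is first chosen. So, with the same tastes, every mistake made under perfect revelation is also made under any other experiment.

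Choose $\bar p<1$ so that, for $p\ge\bar p$, a single rating of $\mathrm{BN}_p$ without bad news opens a gap above $\bar\lambda$ from the prior. Then $\varepsilon(\mathrm{BN}_p)=1$ for $p\ge\bar p$.

For $p<\bar p$, consider the event that agent 0 chooses $j$, no bad news arrives, and agent 1 has

$$
\lambda_j-\lambda_i\in(\mu_{i0}-\mu_{j0},\ \mu_{i0}).
$$

By static balance, its probability is bounded below uniformly in $p<\bar p$. On this event, agent 1 makes a mistake that she avoids under perfect revelation. Hence there is $c'>0$ with $S_\delta(\mathrm{BN}_p)\le\bar S-2c'$ for all $p<\bar p$.

Fix $p_0$ so small that a rating of $\mathrm{BN}_{p_0}$ without bad news moves any belief by less than $\bar\lambda$. Let $\psi$ run $\mathrm{BN}_{1-\eta}$ with probability $1-\eta$ and $\mathrm{BN}_{p_0}$ otherwise, and announce which one was run. This experiment has the stated regularity.

As $\eta\to0$, the choices over any finite horizon agree with those under perfect revelation with probability tending to one. So we can fix $\eta>0$ with $S_\delta(\psi)\ge\bar S-c'$.

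In state $(1,1)$, consider a history in which $\mathrm{BN}_{p_0}$ is always run and an action with the lowest belief is always chosen. The gap stays below $\bar\lambda$, so every finite history of this kind has positive probability. After finitely many dates both beliefs exceed $1-\bar\lambda$. Beliefs never fall in this state, so almost surely neither action is then abandoned. Thus $\varepsilon(\psi)<1$.

The proposition holds with $c=\min\{c',\pi(1-\varepsilon(\psi))\}$. ∎

### C.2 Proof of Theorem 2

Part (i) follows from Lemma 6(iii)–(iv) and Lemma 9. For the other parts, define

$$
\mathsf R(\rho)=\int_0^\infty\mathbb E\,r(\bar\mu(t))\,dt>0.
$$

If $\rho$ is not balanced, then in state $(1,1)$ the process $\bar\mu$ converges to a point that is not a corner. In that case $\mathsf R(\rho)=\infty$.

*Step 1: regret under upper censorship.* Take thresholds as in Lemma 9, with $\rho$ balanced, and any horizons $T$. We show that $\mathsf R(\rho)<\infty$ and that, for every $\eta>0$, eventually

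$$
R_T\le(1+\eta)\Big[\frac{\mathsf R(\rho)}\kappa+\pi T\sum_jd_jH(p_j)\Big]+Te^{-(\mathsf I(\rho)-\eta)/\kappa}. \tag{6}
$$

Take $s$ and $b'$ from Lemma 9, applied with a small enough tolerance. Choose $\zeta\in(0,\bar\lambda/2)$ with $1-\bar\lambda+\zeta\le\ell(b')$. Then $\mu_i-\mu_j>\bar\lambda-\zeta$ implies $X_j<b'$. For any event $F$ that is public at date $t$, we have $\mathbb E[\mu_{1t}\mu_{2t};F]=\pi\mathbb P^{11}(F)$. So for $s'\ge s$, Lemma 4(iii) gives

$$
\sum_{s'/\kappa\le t<T}r_t\le C_\zeta\sum_{t\ge s'/\kappa}\mathbb E\,G(\mu_t)+\pi T\sum_jd_j\,\mathbb P^{11}(X_{jt}\le b'\text{ for some }t\ge s/\kappa).
$$

By Lemma 7(ii), the first term is an arbitrarily small multiple of $1/\kappa$ when $s'$ is large. Lemma 9 bounds the second.

Taking $T=\lfloor s''/\kappa\rfloor$ and using Lemma 7(i) bounds $\int_{s'}^{s''}\mathbb E\,r(\bar\mu(t))\,dt$ uniformly in $s''$. So $\mathsf R(\rho)<\infty$. For general $T$, the dates before $s'/\kappa$ contribute at most $(\mathsf R(\rho)+o(1))/\kappa$. This proves (6).

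Taking $\kappa=T^{-1/2}$ in (6) shows that $R_T^*=o(T)$.

*Step 2: regret of nearly optimal rules.* Let $T\to\infty$ along any sequence, and choose rules with $R_T\sim R_T^*$. Lemma 4(i) gives $\varepsilon\to0$. Pass to a regular subsequence.

We have $\kappa T\to\infty$. Otherwise, along a further subsequence, $T\le s/\kappa$ for some $s$ at which Lemma 7(i) applies. Then

$$
R_T/T\ge r_{\lfloor s/\kappa\rfloor}\to\mathbb E\,r(\bar\mu(s))>0,
$$

which contradicts $R_T=o(T)$.

For each fixed $s$, Lemma 4(i) now gives

$$
R_T\ge\sum_{t<s/\kappa}r_t+(1-o(1))\,\pi T\sum_jd_j\varepsilon_j .
$$

Apply Lemma 7(i) to the first term. Apply Lemma 8(i) to all but a small fraction of the second term, and Lemma 8(ii) to the remainder. For every $\eta\in(0,1)$ and every finite positive $D\le\mathsf R(\rho)$, eventually

$$
R_T\ge(1-\eta)\Big[\frac D\kappa+\pi T\sum_jd_jH((1-\eta)p_j)\Big]+Te^{-(\mathsf I(\rho)+\eta)/\kappa}. \tag{7}
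$$

*Step 3: optimality.* Suppose first that the rates $\rho$ from Step 2 are balanced. Fix $\zeta\in(0,1)$. Use censorship with thresholds $(1-\zeta)p_j$, which has rates $\rho$ at scale $(1-\zeta)\kappa$. Since $\mathsf I(\rho)>0$, we can choose $\eta\le\zeta$ with

$$
\frac{\mathsf I(\rho)-\eta}{1-\zeta}\ge\mathsf I(\rho)+\eta.
$$

Compare (6) with (7) term by term, taking $D=\mathsf R(\rho)$. This gives

$$
\limsup R_T^{\rm UC}/R_T^*\le\frac{1+\zeta}{(1-\zeta)^2}.
$$

Now let $\zeta\downarrow0$.

Suppose instead that $\rho$ is not balanced. Then $\mathsf I(\rho)=0$ and $\mathsf R(\rho)=\infty$. Choose a balanced $\rho'$ with $\rho'_j<\rho_j/2$ for both $j$, and use thresholds $\kappa\rho'_j$. Compare (6) with (7), taking $D=\mathsf R(\rho')$ and $\eta<\frac12\min\{1,\mathsf I(\rho')\}$. The ratio is eventually at most $(1+\eta)/(1-\eta)$. Now let $\eta\downarrow0$.

Every sequence of horizons thus has a subsequence on which the ratio tends to one. This proves (ii).

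*Step 4: value.* On the subsequence from Step 2, inequality (7) with $\eta=1/2$ gives $R_T\ge c\,(1/p+TH(p))$ for $p=p_1/2$. It also gives

$$
R_T\ge c/\kappa+Te^{-C/\kappa}\ge c'\log T.
$$

Since every sequence of horizons has such a subsequence, the lower bound in (iii) follows.

For the upper bound, let $p_T$ attain the infimum in (iii) within a factor of two. Fix a balanced $\rho$ with $\max_i\rho_i=1$. Use thresholds $\kappa\rho_j$, where

$$
\kappa=\min\Big\{p_T,\ \frac{\mathsf I(\rho)}{2\log T}\Big\}.
$$

Then (6) with $\eta=\mathsf I(\rho)/2$ gives $R_T\le C(1/p_T+\log T+TH(p_T))$.

*Step 5: linear regret.* If the prior gap exceeds $\bar\lambda$, Lemma 1 bounds $\varepsilon$ below uniformly over rules. Lemma 4(i) then gives linear regret. If $Q(0+)>0$, then $\bar Q\ge Q(0+)$, and the first inequality of Theorem 3 gives linear regret. That inequality is proved independently below. ∎

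### C.3 Proof of Theorem 3

Put $c_1=\min\{\bar\lambda,(1-\bar\lambda)/4\}$ and $c_3=\pi c_1/8$. By Ville's inequality, we can choose $c_2\in(0,c_1]$ so that, under every editing policy, both beliefs stay above $c_2$ forever with $\mathbb P^{11}$-probability at least $3/4$.

Recall that $r$ is continuous and vanishes only at the corners, and that $\mathbb E|\mu_{in}-\theta_i|=2\mathbb E[\mu_{in}(1-\mu_{in})]$. Hence there is $\eta\in(0,r_0)$, depending only on the prior and tastes, with the following property. If $r_n\le\eta$, then in every state, $\mu_n$ is within $c_2$ of $\theta$ in each coordinate with probability at least $1-c_3/4$.

If $r_t>\eta$ for all $t<T$, then $R_T\ge\eta T\ge\frac\eta2(1+T\bar Q(1))$, and the bound holds. Otherwise let $n\ge1$ be the first date with $r_n\le\eta$. Then $R_T\ge\eta n$. Put $p=c_3/(4n)$. By Lemma 4(i), it suffices to prove that $\varepsilon\ge c\,\bar Q(p)$.

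*Step 1: one action is established first.* Let $\tau$ be the first date at which some belief is at least $1-c_1$. Only one belief moves at each date, so the other is below $1-c_1$ at $\tau$. After relabeling the actions, the event

$$
F=\{\tau\le n,\ \mu_{1\tau}\ge1-c_1,\ c_2<\mu_{2\tau}<1-c_1\}
$$

has $\mathbb P^{11}(F)\ge1/4$. Writing $\mathbb P^{10}$ for probability in state $(1,0)$, we obtain

$$
\mathbb P^{10}(F)\ge\mathbb E[\mu_{1\tau}(1-\mu_{2\tau});F]\ge c_1\mathbb E[\mu_{1\tau}\mu_{2\tau};F]\ge2c_3 .
$$

By Ville's inequality, with $\mathbb P^{10}$-probability at least $c_3$, the event $F$ occurs and $\mu_1$ stays above $1-2c_1$ afterwards.

*Step 2: the other action falls, but not too far.* Lemma 3 with $f(z)=z$ shows that every garbling satisfies $P_0(e^Z<\bar Q(p))\le p$. So under $\mathbb P^{10}$, the probability that action 2 receives such a rating before date $n$ is at most $np=c_3/4$. Also, $\mathbb P^{10}(\mu_{2n}>c_2)\le c_3/4$.

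Outside these two events, and on the event from Step 1, consider the first date after $\tau$ at which $\mu_2\le c_2$. At that date,

$$
\mu_1-\mu_2\ge\bar\lambda+c_1\quad\text{and}\quad\frac{\mu_2}{1-\mu_2}\ge c_2\bar Q(p). \tag{8}
$$

Let $\tau'$ be the first date at which (8) holds. We have shown that $\mathbb P^{10}(\tau'\le n)\ge c_3/2$.

*Step 3: change of state.* By (8),

$$
\begin{aligned}
\pi\,\mathbb P^{11}(\tau'\le n)&=\mathbb E[\mu_{1\tau'}\mu_{2\tau'};\tau'\le n]\\
&\ge c_2\bar Q(p)\,\mathbb E[\mu_{1\tau'}(1-\mu_{2\tau'});\tau'\le n]\\
&\ge c_2\bar Q(p)\,\mu_{10}(1-\mu_{20})\,c_3/2.
\end{aligned}
$$

Lemma 1 gives $\varepsilon\ge c\,\bar Q(p)$. This proves the first claim.

For the second claim, Jensen's inequality gives, for $T\ge3$,

$$
H(p)\le g(\bar Q(p))\le\bar Q(p)\log T+1/T.
$$

Theorem 2(iii) then yields $R_T^*\le C\log T\cdot\inf_p\{1/p+T\bar Q(p)\}$. ∎

**The accumulation benchmark.** Suppose static balance holds. Let the designer stay silent for $n$ dates and then disclose all reviews. During the silence, choices are i.i.d. Writing $h>0$ for the quantity defined in Appendix A for $\phi$ itself, we have

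$$
\mathbb E\,w_i(\mu_n)=w_i(\mu_0)\big(1-h\Gamma_i(\mu_0)\big)^n .
$$

For $n=\lceil A\log T\rceil$ with $A$ large, Lemma 4(iii) gives $r_n\le1/T$. Beliefs remain a martingale, so $r_t$ is nonincreasing. Hence $R_T\le2n+1=O(\log T)$.
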